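# Converting Threshold Networks into Symmetric Networks by Ordering Units and States

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas showed that a convergent network of binary threshold units can be converted into a symmetric network, of the same size if the original is acyclic. We give a short proof that writes down the energy function directly. For an acyclic network we order the units. For a network of $n$ units that can reach a stable state from every state, we order the states. This gives a symmetric network with $2^n$ hidden units that follows the original from a prescribed start. Its local minima are all global, and they correspond exactly to the stable states of the original. Pinkas's two size bounds are recovered by separate short arguments.

For networks with no infinite run, the same method gives a simulation with at most $8n$ units and eight flips per move, from a prescribed start and under every asynchronous update order. We make no claim about the minima of this smaller network.

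## 1 Introduction

Symmetric networks descend an energy function [Hopfield 82], and [Pinkas 91] shows that they can nevertheless do the work of any convergent threshold network. That report treats acyclic networks by rescaling one unit after another, using margins that are NP-hard to compute. It treats recurrent networks in two ways. Unrolling preserves the computation. A translation through propositional logic, which relies on another paper, gives the right global minima but may create spurious local ones.

Our proof rests on one observation: a list of quadratic functions, ranked by priority, defines a symmetric network. Each conversion is then a choice of list. For acyclic networks this is the known scaling idea in closed form (see also [Parberry 90] and the related [Gupta, Maass 90]), and we claim no new idea there. The new argument is the recurrent one in Section 4.1. A single formula gives both the computation and the minima, without unrolling, logic or a clock. Its cost is exponential size, so Section 4.2 also proves Pinkas's size bounds, by streamlined versions of his constructions.

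Later work made the simulation small even when convergence is slow. [Orponen 96] achieves polynomial size and [Šíma et al. 00] linear size, both by driving a synchronous simulation with a symmetric clock. [Orponen 97] adds a further simulation to remove assumptions on the update order. Section 4.3 obtains linear size directly in Pinkas's asynchronous model. It is an addition, and the proof of his theorem does not depend on it.

## 2 The model

A network $N$ has $n$ zero/one units with real weights and biases. In state $s$, unit $i$ receives
$$net_i(s)=\sum_j w_{ji}s_j+w_i .$$
An update sets $s_i=1$ if $net_i(s)\ge0$, and $s_i=0$ otherwise. Units are updated one at a time. Raising all biases by a small enough constant changes no update, so we assume that the net inputs of $N$ are never zero.

**DEFINITION 2.1** A *move* $s\to p$ is an update that changes the state, and $p$ is then a *successor* of $s$. A *run* is a sequence of consecutive moves. A state with no successor is *stable*. A *round* is a period in which every unit is updated at least once.

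**DEFINITION 2.2** $N$ is *convergent* if a stable state can be reached from every state. A *height* is a function $h$ from states to nonnegative integers that vanishes exactly on the stable states, such that every other state has a successor of lower height.

Every convergent network has a height, namely the least number of moves to a stable state. If $N$ has no infinite run, the length of the longest run from $s$ is also a height, and *every* move lowers it. (This is the usual construction of an ordinal potential; see [Monderer, Shapley 96].)

**DEFINITION 2.3** A network is *acyclic* if its arcs form no directed cycle. It is *symmetric* if $w_{ij}=w_{ji}$ and $w_{ii}=0$ for all $i,j$.

Since $x_i^2=x_i$, any polynomial of degree at most two in zero/one variables can be written as
$$E=\text{const}-\sum_{i<j}w_{ij}x_ix_j-\sum_i w_ix_i .$$
It is therefore the *energy* of a symmetric network, in which $net_i=E|_{x_i=0}-E|_{x_i=1}$. A unit flips if this lowers $E$, and stays if flipping would raise $E$.

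**LEMMA 2.1** *Let $Q_1,Q_2,\dots$ be a finite list of polynomials of degree at most two. For small $\epsilon>0$, the energy $E=\sum_j\epsilon^jQ_j$ ranks any two states as does the first $Q_j$ that distinguishes them.*

Proof: The difference of the two energies is a polynomial in $\epsilon$. For small $\epsilon$ it has the sign of its first nonzero coefficient. There are only finitely many pairs of states. □

We call the resulting symmetric network the *network of the list*. In it, a unit obeys the first polynomial that its flip would change.

**THEOREM 2.1** (Pinkas's theorem, with part (b) strengthened) *Let $N$ have $n$ units.*

*(a) If $N$ is acyclic, there is a symmetric network on the same units, with the same pairs connected, in which every unit responds to every state as it does in $N$.*

*(b) If $N$ is convergent, with height $h$, there is a symmetric network $S$ with $n$ visible and $2^n$ hidden units, and an extension $[s]$ of each state $s$ of $N$ to a state of $S$, with these properties.*

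- *The runs from $[s]$, seen on the visible units, are exactly the runs of $N$ from $s$ that lower $h$ at every move.*
- *From $[s]$, under any update order, the visible units reach a stable state of $N$ within $2h(s)$ rounds.*
- *The stable states of $S$, and also its global minima, are exactly the states $[p]$ with $p$ stable in $N$.*

*(c) If a fixed schedule of $\ell$ steps (synchronous steps are allowed) brings $N$ to a stable state, then a symmetric network of at most $n(\ell+1)$ units, with $n$ of them clamped to the initial state, computes that stable state in $\ell$ rounds.*

*(d) If $N$ has a stable state and each unit has at most $k$ inputs, there is a symmetric network with at most $n2^k$ hidden units whose global minima, seen on the visible units, are exactly the stable states of $N$.*

With the first height above, $S$ in (b) follows a shortest run of $N$. With the second, it reproduces all runs of $N$.

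## 3 Converting acyclic networks

### 3.1 Key idea

Give each unit one polynomial that expresses its own rule, and let earlier units have priority over later ones.

**EXAMPLE 3.1** Let $net_1=\frac12$, $net_2=s_1-\frac12$ and $net_3=s_1-2s_2+\frac12$. Multiply these by $25$, $5$ and $1$, and make every arc two-way. Unit 2 now receives $5s_1-2s_3-\frac52$, which is still positive exactly when $s_1=1$.

### 3.2 Details

Number the units so that every arc leads to a higher number, and take the list
$$Q_i=-s_i\,net_i(s),\qquad i=1,\dots,n .$$

**LEMMA 3.1** *The network of this list satisfies Theorem 2.1(a).*

Proof: The variable $s_i$ first occurs in $Q_i$, and turning it on changes $Q_i$ by $-net_i(s)\ne0$. So unit $i$ follows the sign of $net_i(s)$. Each arc $i\to j$ becomes a symmetric connection of weight $\epsilon^jw_{ij}$, and there are no other connections. □

### 3.3 Choosing $\epsilon$ is easy

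For integer weights and biases, raise the biases by $\frac12$, so that $|net_i|\ge\frac12$. Put $B=\max_i\sum_j|w_{ij}|$. The new input of unit $i$, divided by $\epsilon^i$, differs from $net_i$ by at most $\epsilon B$. Hence $\epsilon=1/(2B+2)$ works, and the conversion takes polynomial time at any fan-in.

## 4 Recurrent networks

The units of a recurrent network need not have a topological order, but a height orders its states. This proves (b). We then prove the size bounds (c) and (d), and finally give the linear-size simulation.

### 4.1 Ordering the states

Give each state $p$ a hidden *detector* $z_p$, which turns on when the visible state is at most one move away from $p$. The lowest active detector pulls the visible units to its own state. (One mutually inhibiting unit per pattern is a familiar device, as in the Hamming net of [Lippmann 87].)

Let $\alpha_{p,i}=1$ if changing bit $i$ of $p$ gives a state with a move to $p$, and let $\alpha_{p,i}=2$ otherwise. The function
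$$d_p(s)=\sum_i\alpha_{p,i}\,|s_i-p_i|$$
is affine in $s$. It equals $0$ if $s=p$, equals $1$ if $s\to p$, and is at least $2$ otherwise. Let $S$ be the network of the list
$$Q_j=3\Big(\sum_{h(p)=j}z_p-1\Big)^2+2\sum_{h(p)=j}z_p\,d_p(s),\qquad j=0,1,\dots,\max h .$$
Let $[s]$ be the state with visible part $s$ in which $z_s$ is the only detector on.

The detectors of one height form a *level*. If the lowest level with an active detector has exactly one, $z_p$, we call $p$ the *leader*. The units obey two rules, neither of which involves a tie.

**(R1)** *The detector $z_p$ is set to 1 exactly when no other detector of its level is on and $d_p(s)\le1$.* Indeed, $z_p$ occurs only in $Q_{h(p)}$. If $c$ other detectors of its level are on, turning it on adds $3(2c-1)+2d_p(s)$.

**(R2)** *If $p$ is the leader, visible unit $i$ is set to $p_i$.* Indeed, the first polynomial that its flip changes is $Q_{h(p)}$, which equals $2d_p(s)$.

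**LEMMA 4.1** *$S$ has the first two properties in Theorem 2.1(b).*

Proof: The following invariant holds at the start: there is a leader $p$, and either $s=p$, or $s\to p$ with $h(p)<h(s)$.

By (R1), $z_p$ stays on and stays alone in its level. A lower detector $z_q$ can turn on only if $s\to q$, and then $q$ becomes the leader. By (R2), the only possible visible move is from $s$ to the leader. So the invariant persists, and every visible move is a move of $N$ that lowers $h$.

Conversely, suppose $s$ is the leader and $s\to q$ lowers $h$. Updating $z_q$ and then the relevant visible unit performs this move and leaves $q$ as the leader. So every run that lowers $h$ occurs.

Finally, let $s$ be unstable and let $q$ be a successor of least height. If a round passes with no visible move, then after the update of $z_q$ the leader is a successor of that least height. It cannot be displaced while the visible state is $s$, so the next round contains a visible move. Thus $h$ drops at least once every two rounds. □

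**LEMMA 4.2** *$S$ has the third property in Theorem 2.1(b).*

Proof: Consider a state in which no flip lowers the energy, as is the case in every stable state and every global minimum. By (R1), each level has at most one active detector, and the level of each $q$ with $d_q(s)\le1$ has exactly one. Taking $q=s$ shows that there is a leader, and by (R2) the leader is $s$. Hence $s$ has no successor of lower height, so it is stable in $N$. Then $d_q(s)\ge2$ for all $q\ne s$, and the state is $[s]$.

Conversely, if $p$ is stable in $N$, then $[p]$ is stable by (R1) and (R2). It has $Q_0=0$ and $Q_j=3$ for $j\ge1$. All these states therefore have the same energy, so all are global minima. □

### 4.2 Pinkas's size bounds

Proof of (c): Start with $n$ clamped units. Whenever the schedule updates a unit, create a copy of it that reads the latest copies of its inputs from earlier steps. This network is acyclic and has at most $n(\ell+1)$ units. Apply Lemma 3.1. By induction, the copies made in the first $t$ steps are correct from the end of round $t$ onward. □

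Proof of (d): For each unit $i$, consider the assignments $\pi$ to that unit and its inputs under which it would not flip. There are at most $2^k$ of them. Give each a hidden unit $z_{i,\pi}$, let $\delta_\pi(s)$ count the disagreements between $s$ and $\pi$, and put
$$E=\sum_{i,\pi}z_{i,\pi}\,\big(2\delta_\pi(s)-1\big).$$
The minimum of $E$ over $z$ is minus the number of units that would not flip in $s$. It equals $-n$ exactly when $s$ is stable. □

This completes the proof of Theorem 2.1.

### 4.3 Linear size

**THEOREM 4.1** *Suppose every run of $N$ has at most $T$ moves, and let $3^m>2T$. There is a symmetric network with $4n+4m$ units, $n$ of them visible, and a starting state for each $s$, whose maximal runs, seen on the visible units, are exactly the maximal runs of $N$ from $s$. A maximal run of $t$ moves takes $8t$ flips.*

If $N$ has no infinite run, then $T<2^n$. So $m=n$ works, giving $8n$ units.

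The construction borrows three devices. A clock supplies the energy, as in [Orponen 96] and [Šíma et al. 00]. The clock triples recursively and pairs a deciding unit with a copying unit, as does the Max-Cut gadget of [Michel, Scott 24]. Two-wire coding with acknowledgement is standard in asynchronous circuits.

#### 4.3.1 Gated bits

Consider bits $x_i$ divided into an ordered list of groups. Each group $G$ has a *target* $\tau_G(x)$, an integer affine function of the bits in earlier groups. Each bit has a *signal* $\nu_i(x)$, an affine function of all the bits that is never zero.

A bit is *enabled* if flipping it brings the number of ones in its group to the target, and its new value agrees with its signal (1 if positive, 0 if negative). A state is *orderly* if every group is within 1 of its target and at most one group has enabled bits.

Take two units $x_i,y_i$ for each bit. List the polynomials
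$$Q_G=\Big(\sum_{i\in G}y_i-\tau_G(x)\Big)^2+\sum_{i\in G}(y_i-x_i)^2$$
in the order of the groups, and end the list with $-\sum_iy_i\nu_i(x)$.

**LEMMA 4.3** *In the network of this list, suppose $y=x$ and $x$ is orderly. The possible moves are exactly the flips of $y_i$ with bit $i$ enabled. After such a flip, the flip of $x_i$ is the unique possible move.*

Proof: Let $i\in G$. The unit $x_i$ first occurs in the term $(y_i-x_i)^2$ of $Q_G$, so it always copies $y_i$. The unit $y_i$ occurs only in $Q_G$ and in the last polynomial. Flipping it adds 1 to the second sum in $Q_G$. So $Q_G$ rises unless the flip brings the group to its target, in which case $Q_G$ is unchanged and the signal decides.

After $y_i$ has flipped, flipping it back would raise the energy, and flipping another $y_j$ of $G$ would raise $Q_G$ by 2. The $y_j$ of other groups are unaffected, and their bits were not enabled. □

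#### 4.3.2 The clock

The groups are $\{b_1\},\{c_1\},\dots,\{b_m\},\{c_m\}$, followed by a *register* of $2n$ bits. Define
$$r_1=1,\qquad r_{k+1}=r_k-b_k+c_k .$$
The targets are $r_k$ for $b_k$, $b_k$ for $c_k$, and $n+r_{m+1}$ for the register.

Let $a$ be the number of ones in the register minus $n$. Let $A_k=(b_k,c_k,\dots,b_m,c_m,a)$, so that $A_{m+1}=(a)$. If $A_{k+1}$ has $L$ entries with sum $\sigma$, give $b_k$ and $c_k$ the respective signals
$$(L-1)b_k+\sigma-L+\tfrac12,\qquad (L-1)c_k-\sigma+\tfrac12 .$$
While $a\in\{0,1\}$, these have the following effect:

- $b_k$ can change to $v$ exactly when $r_k=v$ and $A_{k+1}$ is all $v$;
- $c_k$ can change to $v$ exactly when $b_k=v$ and $A_{k+1}$ is all $1-v$.

**EXAMPLE 4.1** For $m=1$, the list $(b_1,c_1,a)$ passes through $000,\ 001,\ 101,\ 100,\ 110,\ 111$.

**LEMMA 4.4** *Suppose $r_k=v\in\{0,1\}$, $A_k$ is all $1-v$, and the groups preceding $A_k$ are held fixed. Then the remaining groups stay orderly, and register and clock moves alternate, beginning with the register. Unless the register has no enabled bit at one of its turns, $A_k$ first becomes all $v$ at register move number $3^{m+1-k}$. The remaining groups are then all at their targets.*

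Proof: Use downward induction on $k$. For $k=m+1$, one register move makes $a=v$.

For $k\le m$, take $v=1$. The case $v=0$ follows by complementing $r_k,r_{k+1}$ and all entries of $A_k$. The induction hypothesis applies three times.

1. With $(b_k,c_k)=(0,0)$ we have $r_{k+1}=1$. Both bits wait while $A_{k+1}$ runs to all ones. Then only $b_k$ is enabled, and it rises.
2. With $(1,0)$ we have $r_{k+1}=0$. Both bits wait while $A_{k+1}$ runs to all zeros. Then only $c_k$ is enabled, and it rises.
3. With $(1,1)$ we have $r_{k+1}=1$. Both bits are at their targets, and $A_{k+1}$ runs to all ones.

Only at the end of the third stage is $A_k$ all ones. □

#### 4.3.3 The register

Scale $N$ so that $0<|net_i|<1$. The register consists of bits $u_i$ and $\bar u_i$, with respective signals
$$net_i(u)+1-\bar u_i,\qquad -net_i(u)+1-u_i .$$
The visible units are the $x$-units of the bits $u_i$. Start with $u=s$, $\bar u=1-s$, all clock bits zero, and $y=x$.

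Proof of Theorem 4.1: By Lemma 4.4 with $k=1$, the states are orderly and the register is asked alternately to raise a bit and to lower one. By Lemma 4.3, the symmetric network follows these moves with two flips each.

When $\bar u=1-u$, the zero bit of pair $i$ can rise exactly when unit $i$ of $N$ can move in state $u$. Suppose it rises, so that $u_i=\bar u_i=1$. In any other pair $j$, the active bit has signal $1\pm net_j(u)>0$ and cannot fall. In pair $i$ the signals are $net_i(u)$ and $-net_i(u)$. The sign of $net_i(u)$ has not changed, since otherwise unit $i$ of $N$ could flip back and forth forever. So the previously active bit of pair $i$ falls, and $\bar u=1-u$ again.

Thus two register moves perform one move of $N$, and any move of $N$ can be chosen. Since $2T<3^m$, the clock never runs out, and the system halts exactly when $u$ is stable and the register is next asked to raise a bit. Each move of $N$ costs two register moves and two clock moves, hence eight flips. □
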